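# Gaussian limit experiments for smooth degree-identifiable exchangeable graph models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine asymptotically how much information one network on $N$ nodes carries about its graphon. We consider dense models whose canonical graphon has three derivatives, stays away from 0 and 1, and has a degree function with derivative bounded below. On nonparametric neighborhoods of any such graphon, the network is asymptotically equivalent, in Le Cam's sense, to an explicit Gaussian shift with no latent variables. The shift has three independent parts. The density of the latent positions is observed at noise level $N^{-1/2}$, the two endpoints of their support at level $N^{-3/4}$, and the graphon modulo reparametrization at level $N^{-1}$. Above three derivatives, the neighborhood can be located from a pilot graph on $o(N)$ nodes. With seven derivatives, the network is globally equivalent to this pilot followed by the Gaussian shift. We deduce the exact local power envelope for testing a hypothesized graphon.

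## 1 INTRODUCTION

An exchangeable graph model (ExGM) joins nodes $i$ and $j$ with probability $W(U_i,U_j)$, where the $U_i$ are hidden uniform variables. A strictly increasing degree function singles out one canonical graphon $W$ (Bickel and Chen, 2009). Yang, Han, and Airoldi (2014) estimate it by sorting the nodes by degree and treating the result as a regression with errors in all three coordinates. They prove consistency, and use the $L^2$ distance from a hypothesized graphon as a test statistic.

Their approach raises a basic question: which regression problem is a network equivalent to? For ordinary regression and density estimation, Brown and Low (1996) and Nussbaum (1996) answered the analogous question by proving equivalence to Gaussian white noise. A theorem of this kind treats all decision problems with bounded loss at once, constants included.

For networks, the obstacle is the hidden design. A latent position can be located only to within $N^{-1/2}$, whereas the edges respond to changes of order $N^{-1}$ in the graphon. Substituting estimated positions and bounding the error therefore cannot work.

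**Contributions.** We make three contributions, all for the class of smooth dense graphons in Definition 1.

First, we prove local asymptotic equivalence to a Gaussian shift with three different noise levels. The neighborhoods are infinite-dimensional and extend far beyond contiguous alternatives. The main idea is to parametrize nearby graphons so that the joint posterior of the latent positions, apart from the extreme ones, is asymptotically free of the parameter. The design can then be sampled although it cannot be recovered.

Second, we pass from local to global statements. For smoothness $\alpha>3$, the network lies between two pilot-centered Gaussian experiments, of sizes $N-o(N)$ and $N$. For $\alpha=7$, it is asymptotically equivalent to them.

Third, we obtain the total variation distance between nearby ExGMs, and the optimal local power for simple and composite hypotheses.

**Outline.** Section 2 introduces the local coordinates and the Gaussian experiment. Section 3 describes a 3-step reduction. Section 4 states the equivalence theorems, and Section 5 applies them to testing. Section 6 discusses earlier work. The Appendix contains the proofs of the theorems.

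## 2 LOCAL COORDINATES FOR ExGMs

### 2.1 Basic setup

Let $U_1,\dots,U_N$ be i.i.d. uniform on $[0,1]$. Given these, the entries $A_{ij}=A_{ji}\sim\mathrm{Ber}(W(U_i,U_j))$, $i<j$, are independent, and $A_{ii}=0$. Only $A$ is observed. The degree function is $g(u)\triangleq\int_0^1W(u,v)\,dv$.

**Definition 1 (Smooth degree-identifiable graphons)** *For $\alpha\ge3$, the class $\mathcal W(\alpha,L)$ consists of the symmetric $W$ with*
$$\|W\|_{C^\alpha}\le L,\qquad 1/L\le W\le1-1/L,\qquad g'\ge1/L.$$

Here $C^\alpha$ is the Hölder space. For integer $\alpha$, the derivatives of order $\alpha-1$ are required to be Lipschitz. We extend $\operatorname{logit}W$ symmetrically to $\mathbb R^2$, with $C^\alpha$ norm bounded in terms of $(\alpha,L)$. Any such extension will do.

For experiments $\mathcal E=(P_\theta)$ and $\mathcal F=(Q_\theta)$ with a common parameter set, let
$$\operatorname{def}(\mathcal E,\mathcal F)\triangleq\inf_K\sup_\theta\mathrm{TV}(KP_\theta,Q_\theta),$$
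where $K$ ranges over Markov kernels. The Le Cam distance $\Delta(\mathcal E,\mathcal F)$ is the larger of $\operatorname{def}(\mathcal E,\mathcal F)$ and $\operatorname{def}(\mathcal F,\mathcal E)$. For losses in $[0,1]$, a risk function available in one experiment is available in the other to within $\Delta$.

### 2.2 Three ways to perturb a graphon

Fix $W_0\in\mathcal W(3,L)$, and set
$$\eta_0\triangleq\operatorname{logit}W_0,\qquad V_0\triangleq W_0(1-W_0),\qquad I(x)\triangleq\int_0^1\frac{(\partial_1W_0(x,y))^2}{V_0(x,y)}\,dy.$$
Note that $I\ge4/L^2$ on $[0,1]$.

A local parameter is $\theta=(q,\varepsilon_0,\varepsilon_1,h)$, where $q$ and $h$ are $C^1$, $\int_0^1q=0$, and $h$ is symmetric. Under $P_\theta$, the positions $X_i$ are i.i.d. on $[\varepsilon_0,1+\varepsilon_1]$ with density proportional to $e^q$. The edges have log-odds $(\eta_0+h)(X_i,X_j)$. This is the ExGM with graphon
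$$W_\theta(u,v)\triangleq\operatorname{logistic}\big((\eta_0+h)(Q(u),Q(v))\big),$$
where $Q$ is the quantile function of $X_1$.

These coordinates are redundant, because a reparametrization of the positions can be absorbed into $h$. Condition (1) below removes the redundancy to the accuracy that matters.

**Definition 2 (Local neighborhood)** *For $\delta>0$, the set $\Sigma_N(W_0,\delta)$ consists of the $\theta$ with*
$$\|q\|_\infty\le N^{-1/4-\delta},\qquad\|q'\|_\infty\le N^{-\delta},\qquad|\varepsilon_0|,|\varepsilon_1|\le N^{-1/2-\delta},$$
$$\|h\|_\infty\le N^{-3/4-\delta},\qquad\|\nabla h\|_\infty\le N^{-1/2-\delta},$$
$$\sup_{x\in[0,1]}\Big|\int_0^1h(x,y)\,\partial_1W_0(x,y)\,dy\Big|\le N^{-1-\delta}.\tag{1}$$
*The norms are taken over $[0,1]\cup[\varepsilon_0,1+\varepsilon_1]$ and its square.*

Write $\mathcal E_N(W_0)$ for the experiment of observing $A$, with $\theta\in\Sigma_N(W_0,\delta)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let
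$$\kappa\triangleq\int_{-\infty}^\infty\frac{\phi(z)^2}{\Phi(z)}\,dz\approx0.903.$$

**Definition 3 (Gaussian experiment)** *In $\mathcal G_N(W_0)$ one observes*
$$\begin{aligned}
dY_1&=q(x)\,dx+N^{-1/2}\,d\zeta_1,&&0\le x\le1,\\
T_k&=\varepsilon_k+N^{-3/4}\big(\kappa\sqrt{I(k)}\big)^{-1/2}Z_k,&&k=0,1,\\
dY_2&=\sqrt{V_0(x,y)}\,h(x,y)\,dx\,dy+N^{-1}\,d\zeta_2,&&0\le x<y\le1,
\end{aligned}$$
*where the standard white noises $\zeta_1,\zeta_2$ and the standard normal variables $Z_0,Z_1$ are independent.*

**Remark 1** *The levels $N^{-1/2}$ and $N^{-1}$ reflect the numbers of nodes and of pairs. The level $N^{-3/4}$ arises because about $\sqrt N$ nodes lie within the localization error $N^{-1/2}$ of an endpoint.*

## 3 THREE-STEP REDUCTION TO WHITE NOISE

The following procedure uses $W_0$ but not $\theta$. Put $r\triangleq N^{-1/2}\log N$ and $w\triangleq4r$. The log-likelihood of the positions under $W_0$ is
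$$H(x)\triangleq\sum_{i<j}\Big[A_{ij}\,\eta_0(x_i,x_j)-\log\big(1+e^{\eta_0(x_i,x_j)}\big)\Big].$$

**Step 1: Sorting.** Let $\tilde U_i$ be the degree rank of node $i$ divided by $N$, with ties broken by index. Let $\hat x$ maximize $H$ over $\Omega_1\triangleq\{x:\|x-\tilde U\|_\infty\le N^{-1/4}\}$.

**Step 2: Imputation.** Let $\Omega\triangleq\{x:\|x-\hat x\|_\infty\le r\}$. Draw $X'$ from the law $\mu$ with density proportional to $e^H$ on $\Omega\cap[0,1]^N$. If this set has no volume, take $X'=\tilde U$. Retain the clipped values $X_i'^*$, where $x^*\triangleq(x\vee w)\wedge(1-w)$.

**Step 3: Gaussian approximation.** Treat the retained values as true positions. The unclipped positions yield $Y_1$. Edge counts between bins of unclipped nodes yield $Y_2$. The edges between clipped and unclipped nodes yield $T_0$ and $T_1$. Appendix A.3 supplies these kernels. For $T_0$ and $T_1$ it proves only that a kernel exists.

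## 4 ASYMPTOTIC EQUIVALENCE

Our main result is the following.

**Theorem 1 (Local equivalence)** *For every $L$ and every $\delta>0$,*
$$\sup_{W_0\in\mathcal W(3,L)}\Delta\big(\mathcal E_N(W_0),\mathcal G_N(W_0)\big)\to0,$$
*where both experiments are indexed by $\Sigma_N(W_0,\delta)$.*

It follows at once from two results, which justify Steps 2 and 3 respectively.

**Theorem 2 (Imputation)** *Uniformly over $W_0\in\mathcal W(3,L)$ and $\theta\in\Sigma_N(W_0,\delta)$, the total variation distance between the laws of $(A,X'^*)$ and $(A,X^*)$ tends to zero.*

**Theorem 3 (Gaussian approximation)** *The experiment of observing $(A,X^*)$, with $\theta\in\Sigma_N(W_0,\delta)$, has Le Cam distance $o(1)$ from $\mathcal G_N(W_0)$, uniformly over $W_0\in\mathcal W(3,L)$.*

### 4.1 From local to global

Above three derivatives, the neighborhoods are large enough to be found from data.

**Theorem 4 (Localization)** *Let $\alpha>3$, let $3(\alpha+1)/(4\alpha)<\beta\le1$, and put $M\triangleq\lceil N^\beta\rceil$. There are $\delta>0$ and an estimator $\hat W_0\in\mathcal W(\alpha,L)$, computed from an $M$-node graph $A'$ drawn from $W$, with the following property. With probability tending to one, uniformly over $W\in\mathcal W(\alpha,L)$, we have $W=W_\theta$ for some $\theta=\theta(W,A')\in\Sigma_N(\hat W_0,\delta)$.*

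The proof constructs $\theta(W,A')$, and we set it to zero when the construction fails. Let $\mathcal G^*_m$ be the experiment in which one observes $A'$ and then $\mathcal G_m(\hat W_0)$ at the parameter $\theta(W,A')$. Let $\mathcal E_N$ be the experiment of observing an $N$-node graph. Both are indexed by all of $\mathcal W(\alpha,L)$.

**Theorem 5 (Global comparison)** *In the setting of Theorem 4, with $\beta<1$,*
$$\operatorname{def}(\mathcal G^*_N,\mathcal E_N)\to0\qquad\text{and}\qquad\operatorname{def}(\mathcal E_N,\mathcal G^*_{N-M})\to0.$$
*If $\alpha=7$ and $\beta=13/15$, then $\Delta(\mathcal E_N,\mathcal G_N^*)\to0$.*

## 5 HYPOTHESIS TESTING

We return to the problem $H_0:W=W_0$ of Yang et al. (2014). Define
$$d_N(\theta)^2\triangleq N\int_0^1q^2+\kappa N^{3/2}\sum_{k=0,1}\sqrt{I(k)}\,\varepsilon_k^2+\frac{N^2}2\iint_{[0,1]^2}V_0h^2.$$

**Corollary 1 (Optimal power)** *Fix a level $a\in(0,1)$. The following hold uniformly over $W_0\in\mathcal W(3,L)$ and parameters in $\Sigma_N(W_0,\delta)$.*

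1. *The laws of $A$ satisfy $\mathrm{TV}(P_\theta,P_{\theta'})=2\Phi\big(d_N(\theta-\theta')/2\big)-1+o(1)$.*
2. *The most powerful level-$a$ test of $W_0$ against $W_\theta$ has power $\Phi\big(d_N(\theta)-\Phi^{-1}(1-a)\big)+o(1)$.*
3. *Let $\mathcal H$ be an $m$-dimensional space of perturbations whose sphere $\{h\in\mathcal H:\frac{N^2}2\iint V_0h^2=\lambda\}$ satisfies Definition 2. Both $m$ and $\lambda$ may depend on $N$. For testing $h=0$ against this sphere, with $(q,\varepsilon_0,\varepsilon_1)$ unknown, the maximin power is $P(\chi_m^2(\lambda)>c_{m,a})+o(1)$. Here $c_{m,a}$ is the upper $a$-quantile of $\chi^2_m$.*

*Proof.* In $\mathcal G_N(W_0)$ the formulas are exact, by the Neyman–Pearson lemma and, for part 3, independence and rotation invariance. A kernel with error $e$ changes the level and the power of a test by at most $e$. Multiplying the test by $a/(a+e)$ restores the level. Apply Theorem 1 in both directions. ∎

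By part 3, not knowing the distribution of the positions costs nothing, locally, when testing the shape of the graphon.

As an example, take $W_0=\operatorname{logistic}(-5+5(u+v))$ from the simulations of Yang et al. (2014), and change the slope from $5$ to $5+t$. With $\eta_0$ extended linearly near the unit square, this alternative has $q=h=0$, $\varepsilon_0=0$ and $\varepsilon_1=t/5$. Since $I(1)=5(\operatorname{logistic}(5)-\frac12)$, we get
$$d_N^2\approx0.057\,N^{3/2}t^2.$$
The slope is thus detectable exactly at the scale $N^{-3/4}$, although the family is smooth and has a single parameter.

## 6 DISCUSSION

The closest earlier result we know is that of Bickel, Choi, Chang, and Zhang (2013). For blockmodels with a fixed number of blocks, they show that the likelihood ratio of the graph approximates the one with observed labels, and deduce local asymptotic normality. In the dense case their rates are $N^{-1/2}$ for block proportions and $N^{-1}$ for connection probabilities. There the labels can be recovered exactly and the parameter is finite-dimensional. Neither holds here, and the endpoint component has no counterpart in their model. Athreya, Tang, Park, and Priebe (2021) obtain efficient estimation of a parametric latent distribution in dot product graphs, where the kernel is known.

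Nonparametric work has concentrated on rates for particular losses. Chan and Airoldi (2014) analyze sorting followed by smoothing. Gao, Lu, and Zhou (2015) and Klopp, Tsybakov, and Verzelen (2017) give minimax rates. Giraud, Issartel, and Verzelen (2021) localize latent positions at the optimal rate in a related model. Theorem 1 instead identifies the whole local experiment.

Several of our tools come from the theory of asymptotic equivalence. Grama and Nussbaum (1998) treat binary regression with an observed design. Smoothing counts with uniform noise follows Carter (2002). A global experiment centered at a preliminary estimator appears in Dalalyan and Reiß (2006). The comparison of sizes $N-M$ and $N$ is an instance of sample amplification (Axelrod et al., 2022). Lemma 2 is a simple case of the global Gaussian approximations of Le Cam (1986). Hall and Simar (2002) study endpoints observed with small errors. The new ingredients are the imputation theorem in the coordinates (1), and the resulting three-part experiment.

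### 6.1 Concluding remarks

Our results require a dense graph and the lower bounds in Definition 1. They exclude, for instance, the quadratic graphon of Yang et al. (2014), which vanishes at a corner. We do not claim that the smoothness thresholds 3 and 7 are sharp. The global experiment retains a small pilot graph, and a natural global formulation without it remains to be found.

## APPENDIX: PROOFS

We may assume $\delta\le1/10$, and we write $\bar\varepsilon\triangleq N^{-1/2-\delta}$. Constants and limits are uniform over the graphons and parameters in question. "Whp" means with probability tending to one. The *cost* of changing a law is the Kullback–Leibler divergence or the squared Hellinger distance between the two laws. A vanishing cost implies a vanishing total variation distance. Changing an edge probability by $t$ costs $O(t^2)$.

We use four published facts.

**(F1)** Let $\mu\propto e^H$ on a box, with $-\nabla^2H\succeq\lambda\,\mathrm{Id}$. Let $\nu$ have a positive $C^1$ density with respect to $\mu$, and put $\mathcal J=\mathbb E_\nu\|\nabla\log(d\nu/d\mu)\|_2^2$. Then $\mathrm{KL}(\nu\|\mu)\le\mathcal J/(2\lambda)$, and some coupling of $\nu$ and $\mu$ has $\mathbb E\|x-x'\|_2^2\le\mathcal J/\lambda^2$. These are the log-Sobolev and transportation inequalities (Bakry and Émery, 1985; Bobkov and Ledoux, 2000).

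**(F2)** Over uniformly Lipschitz densities $f$ on $[0,1]$ that are uniformly bounded below, $n$ i.i.d. observations are asymptotically equivalent to $2\sqrt f\,dx+n^{-1/2}d\zeta$ (Nussbaum, 1996).

**(F3)** A sum of independent Bernoulli variables with integer mean $k$ and variance $\sigma^2$ equals $k$ with probability $(2\pi\sigma^2)^{-1/2}(1+O(1/\sigma))$ (see Pitman, 1997).

**(F4)** Local asymptotic normality (LAN) implies convergence in $\Delta$ to the Gaussian shift on every finite parameter set (Le Cam, 1986).

### A.1 Two lemmas

**Lemma 1** *There is $c>0$ such that, for all $W\in\mathcal W(3,L)$ and $z\in L^2[0,1]$,*
$$\iint\big(z(x)\,\partial_1W(x,y)+z(y)\,\partial_2W(x,y)\big)^2dx\,dy\ge c\|z\|_2^2.$$

*Proof.* Suppose the left side tends to zero along $W_n,z_n$ with $\|z_n\|_2=1$. Along a subsequence, $W_n\to W$ in $C^2$. Integrating over $y$ gives
$$z_ng_n'+\int z_n(y)\,\partial_2W_n(\cdot,y)\,dy\to0\quad\text{in }L^2.$$
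The integral term is bounded in $C^1$, and $g_n'\ge1/L$. So a further subsequence of $z_n$ converges in $L^2$ to some $z\ne0$. This limit equals $-\int z(y)\partial_2W(\cdot,y)dy/g'$, so it is $C^1$, and
$$z(x)\,\partial_1W+z(y)\,\partial_2W\equiv0.$$
Hence $W$ is constant along the flow $\dot x=z(x)$, $\dot y=z(y)$. Integrating over the square gives $\int zg'=0$, so $z$ takes both signs. In particular, every point of $[0,1]$ converges to a zero of $z$, without leaving $[0,1]$, in at least one time direction.

Suppose some component $J$ of $\{z\ne0\}$ has zeros of $z$ at both ends. Fix $y$, and run the flow in a direction in which $y$ converges. All $x\in J$ converge to the same end of $J$, so $W(\cdot,y)$ is constant on $J$.

Otherwise there are exactly two components. They contain 0 and 1 respectively, and $z$ has opposite signs on them. All points then converge in a common time direction, and the same conclusion holds for either component.

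In both cases $g$ is constant on an interval, a contradiction. ∎

**Lemma 2** *Let $Q_{N,t}$ be defined for $|t|\le2R_N$, where $R_N\to\infty$. Suppose that:*

1. *$\mathrm{TV}(Q_{N,t},Q_{N,t'})\le C|t-t'|$;*
2. *$(Q_{N,t_N+u})_u$ is LAN with information 1 along every sequence $|t_N|\le R_N$;*
3. *some estimator $\hat t$ has $\hat t-t=O_P(1)$, uniformly over $|t|\le R_N$.*

*Then the experiment on $|t|\le R_N$ is asymptotically equivalent to observing $\mathcal N(t,1)$.*

*Proof.* Fix $D>0$. By (F4) and conditions 1 and 2, the Le Cam distance on windows of length $D$ tends to zero, uniformly in the location of the window.

Cut the line into such windows with a uniform random offset. Apply the kernel of the window that contains $\hat t$. This is the window containing $t$, except with probability at most $\mathbb E\min(1,|\hat t-t|/D)$. In the reverse direction, use the Gaussian observation as $\hat t$. Let $N\to\infty$ and then $D\to\infty$. ∎

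### A.2 Proof of Theorem 2

Let $P_{ij}\triangleq\operatorname{logistic}((\eta_0+h)(X_i,X_j))$ and $\xi_{ij}\triangleq A_{ij}-P_{ij}$.

**Concavity.** Whp, the empirical distribution function of the $X_i$ is within $O(N^{-1/4-\delta})$ of the uniform one. Also whp, every degree divided by $N$ is within $O(N^{-1/4-\delta})$ of $g(X_i)$, where $g$ is the degree function of $W_0$. Since $g'$ is bounded below, $\|\tilde U-X\|_\infty\lesssim N^{-1/4-\delta}$, and so $X\in\Omega_1$.

With all functions evaluated at $(x_i,x_j)$,
$$\begin{aligned}
-z^\top\nabla^2H(x)\,z={}&\sum_{i<j}V_0\,(z_i\partial_1\eta_0+z_j\partial_2\eta_0)^2\\
&-\sum_{i<j}(A_{ij}-W_0)\big(z_i^2\partial_{11}\eta_0+2z_iz_j\partial_{12}\eta_0+z_j^2\partial_{22}\eta_0\big).
\end{aligned}$$
The diagonal entries of the Hessian are $O(N)$, and the others are $O(1)$. Moreover,
$$\|\nabla^2H(x)-\nabla^2H(x')\|_{\rm op}\lesssim N\|x-x'\|_\infty.$$

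Take $x=X$. The order statistics satisfy $\max_i|X_{(i)}-i/N|=o(1)$ whp. Apply Lemma 1 to the step function that lists the $z_i$ in the order of the $X_i$. This bounds the first sum below by $cN\|z\|_2^2$.

The second sum is $o(N)\|z\|_2^2$ whp, uniformly in $z$. Indeed, $A_{ij}-W_0=\xi_{ij}+O(\|h\|_\infty)$. Hoeffding's inequality handles the diagonal. For the rest, a symmetric matrix with independent, bounded, centered entries has norm $O(\sqrt N)$ whp. Hence, whp,
$$-\nabla^2H\succeq cN\,\mathrm{Id}\quad\text{on }\Omega_1\cup\Omega.\tag{2}$$

**Localization.** Hoeffding's inequality gives $\|\nabla H(X)\|_\infty\lesssim\sqrt{N\log N}$ whp. Since $H(\hat x)\ge H(X)$, (2) yields $\|\hat x-X\|_2\lesssim\sqrt{\log N}$.

Now compare $\hat x$ with the point obtained by replacing its $i$th coordinate with $X_i$. Concavity in that coordinate gives
$$|\hat x_i-X_i|\lesssim\frac{|\partial_iH(X)|+\|\hat x-X\|_1}{N}\lesssim\sqrt{\frac{\log N}N}.$$
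Thus $X\in\Omega$ whp. Let $B\triangleq\{i:\hat x_i\notin[2r,1-2r]\}$. It also follows that, whp,
$$\hat x\in[-r/2,1+r/2]^N,\qquad\sup_\Omega\|\nabla H\|_\infty\lesssim Nr,\qquad|B|\lesssim Nr.\tag{3}$$
Both (2) and (3) are properties of $A$ alone.

**The true posterior.** Let $\nu$ be the law of $X$ given $A$ and the event $X\in\Omega$. It is within $o_P(1)$ of the law of $X$ given $A$. Its density on $\Omega\cap[\varepsilon_0,1+\varepsilon_1]^N$ is proportional to $e^{H+R}$, where $R$ collects the contributions of $q$ and $h$. Differentiation gives
$$\partial_iR(X)=q'(X_i)+\sum_{j\ne i}\xi_{ij}\,\partial_1h(X_i,X_j)-\sum_{j\ne i}(P_{ij}-W_0(X_i,X_j))\,\partial_1\eta_0(X_i,X_j).$$
The first two terms have second moments $O(N^{-2\delta})$.

Given $X_i$, the summands of the last term are i.i.d. and equal $h\,\partial_1W_0+O(\|h\|_\infty^2)$. Condition (1) extends, up to a constant, to points within $\bar\varepsilon$ of $[0,1]$. The mean of a summand is therefore
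$$O\big(N^{-1-\delta}+\|h\|_\infty(\|q\|_\infty+\bar\varepsilon)+\|h\|_\infty^2\big)=O(N^{-1-\delta}),$$
and its variance is $O(N^{-3/2})$. Thus $\mathbb E(\partial_iR(X))^2\lesssim N^{-2\delta}$, and
$$\mathcal J_R\triangleq\mathbb E_\nu\|\nabla R\|_2^2=O_P(N^{1-2\delta}).\tag{4}$$

**Coupling the extreme nodes.** Fix $A$ satisfying (2) and (3). Let $\Psi$ be the coordinatewise increasing affine map from the support of $\nu$ onto that of $\mu$. It is the identity in the coordinates outside $B$. For $i\in B$, both intervals have length at least $r/4$, so
$$|\Psi_i(x_i)-x_i|\le\bar\varepsilon,\qquad|\Psi_i'-1|\lesssim\bar\varepsilon/r.$$
At the point $\Psi(x)$, the $i$th derivative of the log-density of $\Psi_\#\nu$ with respect to $\mu$ is
$$\big(\partial_iH(x)+\partial_iR(x)\big)/\Psi_i'-\partial_iH(\Psi(x)).$$
By (3) and the bounds on the Hessian entries, this is $O(N\bar\varepsilon+|\partial_iR|)$ for $i\in B$, and $O(|B|\bar\varepsilon+|\partial_iR|)$ for $i\notin B$. Hence (F1) gives a coupling $(x,x')$ of $\nu$ and $\mu$ with $\mathbb E\|x-x'\|_2^2\lesssim|B|\bar\varepsilon^2+\mathcal J_R/N^2$. By the Cauchy–Schwarz inequality,
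$$\mathbb E\|x_B-x'_B\|_1^2\lesssim|B|^2\bar\varepsilon^2+|B|\mathcal J_R/N^2=o_P(1).\tag{5}$$

**The remaining nodes.** The conditional laws $\nu(\cdot\mid x_B)$ and $\mu(\cdot\mid x_B')$ live on the same box. Each partial derivative of their log-ratio is bounded by $|\partial_iR|+C\|x_B-x_B'\|_1$. Apply (F1) to them, average over the coupling, and use the convexity of KL. By (4) and (5), the marginals outside $B$ satisfy
$$\mathrm{KL}(\nu_{B^c}\|\mu_{B^c})\lesssim\mathcal J_R/N+\mathbb E\|x_B-x_B'\|_1^2=o_P(1).$$
For $i\in B$, the clipped value $x_i^*$ is constant on $\Omega$. So the laws of $x^*$ under $\nu$ and $\mu$ are $o_P(1)$ apart in total variation. Averaging over $A$ completes the proof. ∎

### A.3 Proof of Theorem 3

Let $S_0$, $S$ and $S_1$ be the sets of nodes with $X_i\le w$, with $w<X_i<1-w$, and with $X_i\ge1-w$. Observing $X^*$ amounts to observing this partition and $X_S$. We call these two together the *design*.

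Cut $(w,1-w)$ into $J\triangleq\lceil N^{(1-\delta)/2}\rceil$ bins of equal length $\ell$. Call the design *regular* if

- each bin count is within a factor $1\pm N^{-1/4}$ of $N\ell$, and
- $|S_0|$ and $|S_1|$ are within a factor $1\pm1/\log N$ of $Nw$.

By Bernstein's inequality, the design is regular whp.

**(a) Decoupling.** Set $h=0$ on all pairs that meet $S_0\cup S_1$. Given the partition, make the positions in $S_0$ and $S_1$ uniform on $[\varepsilon_0,w]$ and $[1-w,1+\varepsilon_1]$. The total cost is
$$O\big(N^2w\|h\|_\infty^2+Nw\|q\|_\infty^2\big)=o(1).$$

For a row $y=(A_{ij})_{j\in S}$ with $i\in S_1$, let $L_y(x)$ be its probability when $X_i=1+x$. The Hessian computation of A.2, in one variable, shows that whp, for all these rows,
$$(\log L_y)''(x)=-N\big(I(1)+o(1)\big)\quad\text{uniformly in }|x|\le w.\tag{6}$$
The same holds for $S_0$, with $I(0)$.

We claim that the edges inside $S_0\cup S_1$ can be discarded. Given all other data, the positions of these nodes are independent. For $i\in S_1$, the variable $X_i-1$ has density proportional to $L_y$ on $[-w,\varepsilon_1]$. Put
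$$F_y(t)\triangleq\int_{-w}^tL_y(x)\,dx,$$
which is log-concave by (6).

When the upper endpoint is $t$, the $u$-quantile $x(t)$ solves $F_y(x)=uF_y(t)$. Therefore
$$x'(t)=\frac{(\log F_y)'(t)}{(\log F_y)'(x(t))}\in[0,1].$$
So we may draw these positions as if $\varepsilon_0=\varepsilon_1=0$, and under the quantile coupling each moves by at most $\bar\varepsilon$. Regenerating the discarded edges from the drawn positions costs $O((Nw)^2\bar\varepsilon^2)=o(1)$. This proves the claim.

Given the design, three independent parts remain: the edges inside $S$, the rows of $S_0$, and the rows of $S_1$. They depend only on $h$, $\varepsilon_0$ and $\varepsilon_1$, respectively. We replace each by its Gaussian counterpart, uniformly over regular designs. The laws involved are uniformly continuous in $X_S$, so the kernels can be taken piecewise constant in $X_S$, and hence measurable.

**(b) Edges inside $S$.** For bins $a<b$, replace $h$ on their product by its value $h_{ab}$ at the center. Replace $h$ by zero on the diagonal blocks. The cost is
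$$O\big(N^2\|\nabla h\|_\infty^2/J^2+N^2\|h\|_\infty^2/J\big)=o(1).$$
Each block is now an exponential family in $h_{ab}$, so the block edge counts $C_{ab}$ are sufficient. Each count is a sum of $m\asymp N^{1+\delta}$ independent Bernoulli variables.

Let $C$ be such a count, with variance $\sigma^2$ and cumulant generating function $\Lambda$. For an integer $k$ with $|k-\mathbb EC|\le\sqrt m\log m$, choose the tilt $t=O(m^{-1/2}\log m)$ with $\Lambda'(t)=k$. Then $P(C=k)=e^{\Lambda(t)-tk}P_t(C=k)$, where $P_t$ is the tilted law. Taylor's formula and (F3) give
$$P(C=k)=\frac1\sigma\,\phi\Big(\frac{k-\mathbb EC}\sigma\Big)\big(1+O(m^{-1/2}\log^3m)\big).$$
The remaining values of $k$ have total probability $O(e^{-c\log^2m})$.

Add to $C$ an independent uniform variable on $(-\frac12,\frac12)$, which rounding undoes. The result has squared Hellinger distance $O(m^{-1}\log^6m)$ from $\mathcal N(\mathbb EC,\sigma^2)$. Summed over the blocks, this is $O(N^{-2\delta}\log^6N)$.

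Let $\mu_{ab}$ and $\sigma_{ab}^2$ be the known mean and variance of $C_{ab}$ at $h=0$. Then
$$\mathbb EC_{ab}=\mu_{ab}+\sigma_{ab}^2h_{ab}+O(mh_{ab}^2),\qquad\operatorname{Var}C_{ab}=\sigma_{ab}^2\big(1+O(|h_{ab}|)\big).$$
Regularity gives $\sigma_{ab}=N\ell\sqrt{V_{ab}}\,(1+O(N^{-1/4}))$, where $V_{ab}$ is the value of $V_0$ at the center of the block. After standardizing by $\mu_{ab}$ and $\sigma_{ab}$, we may thus replace the counts by independent variables
$$\mathcal N\big(N\ell\sqrt{V_{ab}}\,h_{ab},\,1\big).\tag{7}$$
The cost is $O(N^2\|h\|_\infty^4+J^2\|h\|_\infty^2+N^{3/2}\|h\|_\infty^2)=o(1)$.

In $Y_2$, replace the drift by $\sqrt{V_{ab}}\,h_{ab}$ on the blocks and by zero elsewhere. This costs
$$O\big(N^2\|h\|_{C^1}^2/J^2+N^2(w+1/J)\|h\|_\infty^2\big)=o(1).$$
The normalized block integrals are then sufficient, and they have exactly the law (7).

**(c) Rows of $S_1$.** Write $t=\varepsilon_1$, and allow $|t|\le2\bar\varepsilon$. We observe $n\sim Nw$ i.i.d. rows with probability function
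$$p_t(y)=\frac{F_y(t)}{w+t}.$$
Let $\mathbb E_t$ denote expectation under $p_t$. Let $\mathbb E^t$ denote expectation under $y\mapsto L_y(t)$, the law of a node placed exactly at the endpoint. Put $\lambda\triangleq L_y(t)/F_y(t)$. The score $s_t\triangleq\partial_t\log p_t$ and its derivative are
$$s_t=\lambda-\frac1{w+t},\qquad\partial_ts_t=\lambda\,(\log L_y)'(t)-\lambda^2+\frac1{(w+t)^2}.$$
For every function $G$ of the row,
$$\mathbb E_t[\lambda G]=\frac{\mathbb E^tG}{w+t}.\tag{8}$$

By Jensen's inequality, $\lambda/\sqrt N$ is at most the average of $L_y(t)/L_y(x)$ over $x\in[t-N^{-1/2},t]$. Each fixed moment of this ratio under $\mathbb E^t$ is a product of at most $N$ factors $1+O(1/N)$. So every moment of $\lambda/\sqrt N$ is bounded under $\mathbb E^t$. The same is true of $(\log L_y)'(t)/\sqrt N$, a normalized sum of independent bounded centered terms. By (8),
$$\mathbb E_ts_t^4+\mathbb E_t(\partial_ts_t)^2\lesssim N^{3/2}/w.\tag{9}$$

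Under $\mathbb E^t$, the variable $(\log L_y)'(t)/\sqrt{NI(1)}$ converges in law to a standard normal $Z$, and (6) holds whp. Since $w\sqrt N\to\infty$,
$$\frac{\lambda}{\sqrt{NI(1)}}\ \Rightarrow\ \Big(\int_{-\infty}^0e^{uZ-u^2/2}\,du\Big)^{-1}=\frac{\phi(Z)}{\Phi(-Z)}.$$
The limit has mean $\kappa$. By the moment bounds and (8), the total Fisher information is
$$n\,\mathbb E_ts_t^2=\frac n{w+t}\Big(\mathbb E^t\lambda-\frac1{w+t}\Big)=(1+o(1))\,\kappa\sqrt{I(1)}\,N^{3/2}.\tag{10}$$

We now check the conditions of Lemma 2, with $t$ measured in units of $(\kappa\sqrt{I(1)}N^{3/2})^{-1/2}$.

Condition 1 follows from (10), which bounds the derivative of $\sqrt{p_t^{\otimes n}}$ in $L^2$.

For condition 2, let $v=O(N^{-3/4})$. By (9),
$$n\big\|\sqrt{p_{t+v}}-\sqrt{p_t}-\tfrac v2s_t\sqrt{p_t}\big\|_2^2+nv^4\,\mathbb E_ts_t^4\lesssim N^{-1/2}.$$
This is differentiability in quadratic mean together with Lyapunov's condition. With (10), it gives LAN by the usual expansion (van der Vaart, 1998, proof of Theorem 7.2).

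For condition 3, consider the event that the row sum exceeds its mean for a node at position 1. Let $\pi(x)$ be its probability for a node at $1+x$. The mean row sum increases in $x$ at a rate of order $N$. Hence $\pi(x)\le e^{-cNx^2}$ for $-w\le x\le0$, and $\pi(x)\to\frac12$ uniformly over $|x|\le2\bar\varepsilon$. Under $p_t$, the event has probability $\bar\pi(t)=(w+t)^{-1}\int_{-w}^t\pi$, which satisfies
$$\bar\pi(t)\lesssim\frac1{w\sqrt N},\qquad\bar\pi'(t)=\frac{\pi(t)-\bar\pi(t)}{w+t}\gtrsim\frac1w.$$
Choose $\hat t$ so that $\bar\pi(\hat t)$ is closest to the empirical frequency. Its error is $O_P(w\sqrt{\bar\pi/n})=O_P(N^{-3/4})$.

Lemma 2, applied along arbitrary sequences of graphons and regular designs, now replaces the rows of $S_1$ by $T_1$. The mirror argument replaces the rows of $S_0$ by $T_0$.

**(d) The design.** The Gaussian observations obtained so far are independent of the design. Given the partition, $X_S$ consists of $n'=N(1+O(w))$ i.i.d. points with density $f\propto e^q$ on $(w,1-w)$. By (F2), after rescaling the interval, we may replace them by a unit white noise with drift $2\sqrt{n'f}$. Since $\int_0^1q=0$,
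$$2\sqrt{n'f}=2\sqrt{\frac{n'}{1-2w}}+\sqrt N\,q+O\big(\sqrt N(w\|q\|_\infty+\|q\|_\infty^2)\big).$$
The first term is known, and the remainder tends to zero. Filling the two strips with pure noise costs $O(Nw\|q\|_\infty^2)=o(1)$. This gives $Y_1$.

Only the partition remains. Its labels are i.i.d., and the probabilities of $S_0$ and $S_1$ are $w-\varepsilon_0$ and $w+\varepsilon_1$, up to $O(wN^{-1/4-\delta})$. Simulate the labels with $T_k$, truncated to $[-\bar\varepsilon,\bar\varepsilon]$, in place of $\varepsilon_k$. The expected cost is
$$O\Big(\frac Nw\big(N^{-3/2}+w^2N^{-1/2-2\delta}\big)\Big)=o(1).$$
So the partition can be discarded, which leaves $\mathcal G_N(W_0)$. ∎

### A.4 Proof of Theorem 4

Put
$$b\triangleq M^{-1/(\alpha+1)},\qquad\rho\triangleq b^\alpha\log^2M,\qquad\tau\triangleq M^{-1/2}\log M.$$
Split the nodes into three nearly equal groups $\mathcal V_1,\mathcal V_2,\mathcal V_3$. For $i\notin\mathcal V_1$, define
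$$D_i\triangleq\frac1{|\mathcal V_1|}\sum_{l\in\mathcal V_1}A'_{il},\qquad\gamma(u)\triangleq\frac1{|\mathcal V_1|}\sum_{l\in\mathcal V_1}W(u,U_l),\qquad e_i\triangleq D_i-\gamma(U_i).$$
By the uniform law of large numbers, whp,
$$\|\gamma\|_{C^\alpha}\le L,\qquad\gamma'\ge1/(2L).\tag{11}$$

Condition on the positions in $\mathcal V_1$. The pairs $(U_i,e_i)$ are then i.i.d., with $\mathbb E[e_i\mid U_i]=0$ and $\mathbb E[e_i^2\mid U_i]\lesssim1/M$. Also $|e_i|\le\tau$ except with superpolynomially small probability. We construct statistics $\hat\gamma,\hat\gamma_0,\hat\gamma_1,\hat G$ such that, whp,
$$\|\gamma-\hat\gamma\|_\infty\le\tau,\qquad|\gamma(k)-\hat\gamma_k|\le M^{-2/3}\log^3M,\qquad\sup_{u,v}\big|W(u,v)-\hat G(\gamma(u),\gamma(v))\big|\le\rho.\tag{12}$$

**Quantiles and endpoints.** Let $\hat\gamma$ be the empirical quantile function of the $D_i$. Its error is $O(\sqrt{\log M/M})$ whp, by the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities.

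Let $s\triangleq M^{-1/3}$. For $t\in s\mathbb Z$ with $\gamma(1)-t\in[s/2,3s]$, and for $p=1,2$,
$$\mathbb E(D_i-t)_+^p=\frac{(\gamma(1)-t)^{p+1}}{(p+1)\,\gamma'(1)}\big(1+O(s+\tau^2/s^2)\big).$$
The error $s$ comes from the curvature of $\gamma$. The other error arises because the centered variable $e_i$ changes the expectation by $O(\tau^2s^{p-1})$. By Bernstein's inequality, the corresponding empirical moments $\hat m_p$ have relative error $O(\sqrt{\log M/(Ms)})$ whp.

Take $t$ to be the largest point of $s\mathbb Z$ below $\max_iD_i-s$, and put $\hat\gamma_1\triangleq t+3\hat m_2/(2\hat m_1)$. Its error is $O(M^{-2/3}\log^2M)$. Define $\hat\gamma_0$ symmetrically.

**Shape.** Let $G(x,y)\triangleq W(\gamma^{-1}(x),\gamma^{-1}(y))$, extended to $C^\alpha(\mathbb R^2)$. For a point $x$, let $x_0$ be the nearest point of $b\mathbb Z$, and put $z_i\triangleq(D_i-x_0)/b$. Let $\omega_i(x)$, $i\in\mathcal V_2$, be the local polynomial weights at $x$, of degree $\lceil\alpha\rceil-1$, for the kernel $(2-|z_i|)_+$.

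Since $\tau\ll b$ and $\gamma(U_i)$ has a density bounded above and below, the normalized Gram matrices are whp uniformly well conditioned for $x\in\gamma([0,1])$. Thus $\sum_i|\omega_i(x)|\lesssim1$, and
$$\omega_i(x)=\frac1{Mb}\sum_pc_p(x)\,K_p(z_i),\qquad K_p(z)\triangleq z^p(2-|z|)_+,\qquad|c_p(x)|\lesssim1.$$
Define $\omega_j'(y)$ on $\mathcal V_3$ in the same way, and set
$$\hat G(x,y)\triangleq\sum_{i\in\mathcal V_2,\,j\in\mathcal V_3}\omega_i(x)\,\omega'_j(y)\,A'_{ij}.$$
With $\xi_{ij}$ the centered edge and the derivatives evaluated at $(\gamma(U_i),\gamma(U_j))$,
$$A'_{ij}=G(D_i,D_j)+\xi_{ij}-e_i\,\partial_1G-e_j\,\partial_2G+O(\tau^2).$$

The first term contributes $G(x,y)+O(b^\alpha)$, because the weights reproduce polynomials. Given the positions, the $\xi_{ij}$ are independent of the weights, so they contribute $O(\sqrt{\log M}/(Mb))$.

For the third term, fix $j$ and consider $\sum_iK_p(z_i)\,e_i\,\partial_1G$. Since $K_p$ is Lipschitz and $e_i$ is centered, a summand has mean $O(1/(Mb))$ given $U_i$ and $U_j$. This mean is negligible unless $|\gamma(U_i)-x_0|\le3b$. The sum therefore has mean $O(1)$ and variance $O(b)$. By Bernstein's inequality it is $O(1)$ whp, simultaneously in $j$, $p$ and $x_0$. So the third term contributes $O(1/(Mb))$, and so does the fourth.

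Since $1/(Mb)=b^\alpha\gg\tau^2$, this proves (12).

**The estimator.** Call a member of $\mathcal W(\alpha,L)$ *compatible* with $A'$ if some $\gamma$ makes (11) and (12) hold for it. Let $W_0=\hat W_0$ be any compatible graphon, with associated function $\gamma^\circ$. If there is none, let $W_0$ be a fixed member of the class. The true $W$ is compatible whp. In that case, fix an associated $\gamma$ that depends only on $(W,A')$.

Extend $\gamma$ and $\gamma^\circ$ to increasing diffeomorphisms of $\mathbb R$ with comparable derivative bounds. Put
$$\psi\triangleq\gamma^{-1}\circ\gamma^\circ,\qquad h_1(x,y)\triangleq\operatorname{logit}W(\psi(x),\psi(y))-\eta_0(x,y).$$
Both are bounded in $C^\alpha$ on $K\triangleq[-2\tau,1+2\tau]$ and $K^2$, respectively. By (12), $|\psi-\mathrm{id}|\lesssim\tau$ on $K$, and $|\psi(k)-k|\lesssim M^{-2/3}\log^3M$ for $k=0,1$. Also $|h_1|\lesssim\rho$ on the square of $[0,1]\cap\psi^{-1}([0,1])$.

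Interpolate between the supremum and $C^\alpha$ norms. Then extend from that square to $K^2$ by Taylor's formula, using $\tau\le\rho^{1/\alpha}$. For integers $p\le\alpha-1$, this gives
$$\|h_1\|_{C^p(K^2)}\lesssim\rho^{1-p/\alpha},\qquad\|\psi-\mathrm{id}\|_{C^p(K)}\lesssim\tau^{1-p/\alpha}.$$

**Enforcing condition (1).** Solve for $z$ in
$$I(x)\,z(x)+\int_0^1z(y)\,\partial_2\eta_0(x,y)\,\partial_1W_0(x,y)\,dy=\int_0^1h_1(x,y)\,\partial_1W_0(x,y)\,dy.\tag{13}$$
The operator on the left is self-adjoint on $L^2[0,1]$, with quadratic form
$$\tfrac12\iint\big(z(x)\partial_1W_0+z(y)\partial_2W_0\big)^2/V_0.$$
By Lemma 1, there is a solution with $\|z\|_2\lesssim\rho$. Equation (13) then defines $z$ on all of $K$, and shows that $\|z\|_{C^p}\lesssim\rho^{1-p/\alpha}$ for $p\le\alpha-1$.

On $[-\tau,1+\tau]$, put
$$\chi\triangleq\psi\circ(\mathrm{id}-z),\qquad h(x,y)\triangleq\operatorname{logit}W(\chi(x),\chi(y))-\eta_0(x,y).$$
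The position $\chi^{-1}(U)$ has density $\chi'$. So $W=W_\theta$, where $q$ is $\log\chi'$ centered and $\varepsilon_k=\chi^{-1}(k)-k$. Write
$$h=h_1\big(x-z(x),y-z(y)\big)-\int_0^1\big(z(x),z(y)\big)\cdot\nabla\eta_0\big(x-tz(x),y-tz(y)\big)\,dt.$$
This identity and the preceding bounds give, for $p\le\alpha-1$,
$$\|h\|_{C^p}\lesssim\rho^{1-p/\alpha},\quad\|q\|_\infty\lesssim\tau^{1-1/\alpha},\quad\|q'\|_\infty\lesssim\tau^{1-2/\alpha},\quad|\varepsilon_k|\lesssim M^{-2/3}\log^3M.\tag{14}$$
The identity also gives
$$h=h_1-z(x)\,\partial_1\eta_0-z(y)\,\partial_2\eta_0+O(\rho^{2-1/\alpha}).$$
By (13), the left side of (1) is therefore $O(\rho^{2-1/\alpha})$.

The assumption on $\beta$ gives $\rho\le N^{-3/4-c}$ for some $c>0$, and also $\beta>3/4$. Since $\alpha>3$,
$$\tfrac34\big(1-\tfrac1\alpha\big)>\tfrac12,\qquad\tfrac34\big(2-\tfrac1\alpha\big)>1,\qquad\tfrac\beta2\big(1-\tfrac1\alpha\big)>\tfrac14,\qquad\tfrac{2\beta}3>\tfrac12.$$
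Hence every condition of Definition 2 holds for some $\delta>0$ and all large $N$. ∎

### A.5 Proof of Theorem 5

Given $A'$, Theorem 1 turns $\mathcal G_N(\hat W_0)$ into an $N$-node graph. By Theorem 4, the error in total variation tends to zero uniformly in $W$. This proves the first limit.

Conversely, an $N$-node graph contains independent induced graphs on $M$ and $N-M$ nodes. Use the first as $A'$, and apply Theorem 1 to the second, noting that $\Sigma_N\subset\Sigma_{N-M}$. This proves the second limit.

For $\alpha=7$ and $\beta=13/15$, it remains to simulate $\mathcal G_N(\hat W_0)$ from $\mathcal G_{N-M}(\hat W_0)$ on parameters satisfying (14). We suppress logarithmic factors.

*Endpoints.* Keep $T_0$ and $T_1$. Their variances change by a factor $1+o(1)$.

*Density.* Multiply $Y_1$ by $\sqrt{1-M/N}$, which gives it the required noise level. In noise units, the error in the drift has norm of order
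$$MN^{-1/2}\|q\|_\infty\lesssim M^{4/7}N^{-1/2}\asymp N^{-1/210}.$$

*Shape.* Let $J\triangleq\lceil N^{0.13}\rceil$, and project $Y_2$ onto the piecewise polynomials of degree at most 5 on a $J\times J$ grid. Keep these $O(J^2)$ coordinates. Their means are correct, and the mismatch of variances costs $O(J^2M^2/N^2)$. This tends to zero because $0.13<2/15$.

Multiply the orthogonal component of $Y_2$ by $1-M/N$, which gives it the required noise level. By (14), $\|\sqrt{V_0}\,h\|_{C^6}\lesssim M^{-1/8}$, so the drift of this component has norm $O(J^{-6}M^{-1/8})$. In noise units, the resulting error is of order $M^{7/8}J^{-6}$. This tends to zero because $91/120<0.78$.

Thus $\operatorname{def}(\mathcal G^*_{N-M},\mathcal G^*_N)\to0$, and the equivalence follows. ∎

## References

A. Athreya, M. Tang, Y. Park, and C. E. Priebe. On estimation and inference in latent structure random graphs. *Statistical Science*, 36, 2021.

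B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant. On the statistical complexity of sample amplification. ArXiv:2201.04315, 2022.

D. Bakry and M. Émery. Diffusions hypercontractives. In *Séminaire de Probabilités XIX*. Springer, 1985.

P. J. Bickel and A. Chen. A nonparametric view of network models and Newman–Girvan and other modularities. *Proceedings of the National Academy of Sciences*, 106, 2009.

P. J. Bickel, D. Choi, X. Chang, and H. Zhang. Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. *Annals of Statistics*, 41, 2013.

S. G. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10, 2000.

L. D. Brown and M. G. Low. Asymptotic equivalence of nonparametric regression and white noise. *Annals of Statistics*, 24, 1996.

A. V. Carter. Deficiency distance between multinomial and multivariate normal experiments. *Annals of Statistics*, 30, 2002.

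S. H. Chan and E. M. Airoldi. A consistent histogram estimator for exchangeable graph models. *Journal of Machine Learning Research, W&CP*, 32, 2014.

A. Dalalyan and M. Reiß. Asymptotic statistical equivalence for scalar ergodic diffusions. *Probability Theory and Related Fields*, 134, 2006.

C. Gao, Y. Lu, and H. H. Zhou. Rate-optimal graphon estimation. *Annals of Statistics*, 43, 2015.

C. Giraud, Y. Issartel, and N. Verzelen. Localization in 1D non-parametric latent space models from pairwise affinities. ArXiv:2108.03098, 2021.

I. Grama and M. Nussbaum. Asymptotic equivalence for nonparametric generalized linear models. *Probability Theory and Related Fields*, 111, 1998.

P. Hall and L. Simar. Estimating a changepoint, boundary, or frontier in the presence of observation error. *Journal of the American Statistical Association*, 97, 2002.

O. Klopp, A. B. Tsybakov, and N. Verzelen. Oracle inequalities for network models and sparse graphon estimation. *Annals of Statistics*, 45, 2017.

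L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics*, 24, 1996.

J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory, Series A*, 77, 1997.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

J. J. Yang, Q. Han, and E. M. Airoldi. Nonparametric estimation and testing of exchangeable graph models. *Journal of Machine Learning Research, W&CP*, 33, 2014.
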